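# Giving the Devil His Due: When Sparse Blocks Make the Best One-Step Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

How many freely chosen memories can a network of $n$ linear threshold neurons recover, exactly and in one synchronous step, when each bit is flipped independently with a fixed probability $0<\rho<1/2$? We allow arbitrary real weights and thresholds, and require success with probability approaching one. For all $\rho$ in an interval $[\rho_0,1/2)$ the answer is $2^{(D+o(1))n/\log n}$, where $D=-\frac12\log(4\rho(1-\rho))$. Disjoint majority blocks of logarithmic size attain this, so further links cannot improve even the constant in the exponent. For small $\rho$ the constant can be improved, by a factor of order $1/(\rho\log(1/\rho))$. For every fixed $\rho$, and every degree bound $\beta\log n$ with fixed $\beta\ne1/D$, we determine the constant to within an absolute factor. We also prove that a network has at most $2^{n/\kappa^2}$ fixed points of normalised margin $\kappa$.

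## 1 ON PUTTING A PRICE ON THE MISSING LINKS

A network that has lost most of its links might be expected to remember less. Biswas and Venkatesh (1991) showed that this need not be so when the memories may be chosen to suit the wiring. Their "devil" cuts the network into disjoint blocks, after which the outer-product rule stores $2^{n^\tau}$ memories, for any $\tau<1$, each recoverable from random errors in one step. How much better could one do with every link and every choice of weights available? Two guesses suggest themselves.

> *Guess 1: If the memories may be chosen freely, small disjoint blocks that take majority votes are as good as any network.*

> *Guess 2: Additional links, suitably weighted, always buy a larger information rate.*

We show that the noise level decides between them. At high noise the first guess is correct, including the leading constant in the exponent. At low noise it fails by an unbounded factor, and we find how many links are needed to gain that factor.

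Earlier work on the question consists mainly of constructions. The block codes of Biswas and Venkatesh reach $2^{o(n/\log n)}$ memories, and the clique networks of Hillar and Tran (2014) store $2^{\Theta(\sqrt n)}$. The best one-step construction we know is that of Fiete, Schwab, and Tran (2014), whose majority blocks store about $2^{(1-2\rho)^2n/(2\log n)}$. Chaudhuri and Fiete (2019) obtain $2^{\Omega(n)}$ with a hidden layer and iterated dynamics, and Kumar et al. (2026) use blocks to store many limit cycles. Those two settings differ from ours.

The closest converse we know is a JPL note (1971): a code that corrects $t$ errors with one level of *symmetric* functions cannot exceed the rate $1/(2t+1)$ of the repetition code. Our converses allow arbitrary weights and assume nothing about the distances between memories.

Sections 3 and 4 state the results, and Sections 5 to 7 prove them.

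**Notation** We write $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, and $\log$ is the natural logarithm. For a fixed $0<\rho<1/2$ we put
$$\theta=1-2\rho,\qquad \gamma=\frac{\theta^2}{1-\theta^2},\qquad D=\tfrac12\log(1+\gamma)=-\tfrac12\log\bigl(4\rho(1-\rho)\bigr).$$

## 2 NETWORKS AND THEIR MEMORIES

### 2.1 DEGREE

A *network* is a map $F:\mathbb R^n\to\mathbb B^n$ of the form
$$F_i(y)=\operatorname{sgn}\bigl(w_{i0}+\langle w_i,y\rangle\bigr),\qquad w_i=(w_{i1},\dots,w_{in}),$$
with real coefficients and $\operatorname{sgn}0=1$. Its *degree* is the largest number of nonzero entries in a row $w_i$. Self-connections are allowed. Our upper bounds cover all such networks, while our constructions use symmetric weights and $w_{i0}=0$.

### 2.2 DOMINATING SETS

For $u\in\mathbb B^n$, the *probe* $\hat u$ is obtained by flipping each coordinate of $u$ independently with probability $\rho$. Put
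$$\operatorname{err}(u)=\mathbf P\{F(\hat u)\ne u\}.$$
Following Biswas and Venkatesh, we say that sets $\mathcal M_n\subseteq\mathbb B^n$ *dominate* in a sequence of networks if $\max_{u\in\mathcal M_n}\operatorname{err}(u)\to0$. We count distinct memories.

### 2.3 CAPACITY EXPONENTS

**Definition 2.1** For $0<\beta\le\infty$, the *capacity exponent* $R(\rho,\beta)$ is the supremum of the numbers $R$ for which networks of degree at most $\beta\log n$ have dominating sets with
$$\log_2|\mathcal M_n|\ge(R-o(1))\frac n{\log n}.$$
The value $\beta=\infty$ means that the degree is unrestricted.

An upper bound on $R(\rho,\infty)$ thus applies to every interconnection graph, every code, and every storage algorithm.

## 3 MAJORITY BLOCKS

EXAMPLE: Divide the neurons into blocks of size $b=\lceil(\log n)/D\rceil$.[1] Use weight $1$ within blocks and $0$ between them, and take as memories the $2^{n/b}$ states that are constant on each block. By Chernoff's bound a block votes wrongly with probability at most $e^{-Db}\le1/n$. Hence $\operatorname{err}(u)\le1/b$, and
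$$R(\rho,\beta)\ge D\qquad(\beta>1/D).\tag{1}$$

This is the network of Fiete, Schwab, and Tran, with Chernoff's bound in place of Hoeffding's. It is also a Biswas–Venkatesh block code with two opposite generating vectors. Our main result is the converse.

**Theorem 3.1** *There is an absolute constant $\rho_0<1/2$ such that*
$$R(\rho,\beta)=D\qquad\text{for all }\rho_0\le\rho<1/2\text{ and }1/D<\beta\le\infty.$$

If robustness is measured by margin instead, there is an exact bound for every $n$.

**Theorem 3.2** *Let $\kappa>0$. A network whose rows $w_i$ are nonzero has at most $2^{n/\kappa^2}$ states $u\in\mathbb B^n$ such that*
$$u_i\bigl(w_{i0}+\langle w_i,u\rangle\bigr)\ge\kappa\|w_i\|\qquad\text{for all }i.$$
*Majority blocks of size $\kappa^2$ attain the bound whenever $\kappa^2$ is an integer dividing $n$.*

REMARKS: At high noise, then, the outer-product rule on a graph of logarithmic degree has the same exponent as the best fully connected network. Theorem 3.2 alone does not imply this. At a given margin, many weak links can average out bit flips better than a few strong ones, giving error exponent $\gamma\kappa^2/2$ rather than $D\kappa^2$. The main work is to show that, at high noise, weak links cost at least as much capacity as they gain.

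## 4 GRAPHS OF GIVEN DEGREE

At low noise weak links do pay. Define
$$R_*(\rho,\beta)=\beta\log^2\!\Bigl(1+\sqrt{\gamma/\beta}\Bigr),\qquad R_*(\rho,\infty)=\gamma .$$

**Theorem 4.1** *There are absolute constants $c_1,c_2>0$ such that the following hold for every $0<\rho<1/2$.*

a) *If $\beta<1/D$, then $R(\rho,\beta)=0$. Indeed, for large $n$, dominating sets have at most $\exp(n^{1-c})$ elements, for some $c=c(\rho,\beta)>0$.*

b) *If $1/D<\beta\le\infty$, then*
$$c_1R_*(\rho,\beta)\le R(\rho,\beta)\le c_2R_*(\rho,\beta).$$

As $\rho\to0$ we have $\gamma\sim1/(4\rho)$ and $D\sim\frac12\log(1/\rho)$, which gives the following.

**Corollary 4.2** *As $\rho\to0$, the unrestricted exponent $R(\rho,\infty)$ is $\Theta(1/\rho)$. It exceeds that of majority blocks by a factor $\Theta(1/(\rho\log(1/\rho)))$. To attain a fixed fraction of it, $\beta$ of order $1/\rho$ is necessary, and for a suitable fixed fraction it is sufficient.*

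REMARKS: The restriction on $\rho$ in Theorem 3.1 therefore cannot be removed. The upper bounds of Theorems 3.1 and 4.1 hold for all large $n$, and need only that $\operatorname{err}(u)$ be below a small constant depending on $\rho$. We do not determine the best $\rho_0$, the exact exponent at low noise, or the boundary case $\beta=1/D$.

## 5 SEPARATED SETS

For $\mathcal A\subseteq\mathbb B^n$ define
$$P_i(\mathcal A)=\operatorname{conv}\Bigl\{\tfrac12(u-u'):\ u,u'\in\mathcal A,\ u_i=1,\ u_i'=-1\Bigr\}\subseteq[-1,1]^n.$$
This set is empty when coordinate $i$ is constant on $\mathcal A$. Put
$$f(x)=x^2(1-x^2),\qquad N_\epsilon(v)=\sum_j\bigl(v_j^2+\epsilon f(v_j)\bigr).$$

**Theorem 5.1** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $0\le\epsilon\le\epsilon_0$ and $b>0$. If $N_\epsilon(v)\ge b$ for all $i$ and all $v\in P_i(\mathcal A)$, then $|\mathcal A|\le2^{n/b}$.*

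Theorem 3.2 follows from the case $\epsilon=0$. For the states considered there, every $v\in P_i$ satisfies $\langle w_i,v\rangle\ge\kappa\|w_i\|$, so $\|v\|\ge\kappa$. The case $\epsilon>0$ gives extra credit to fractional coordinates, and is what Theorem 3.1 needs.

The proof is a maximum principle for the generator of Eldan's (2013) stochastic localisation. The entropy identity below is the infinitesimal form of the relation of Guo, Shamai, and Verdú (2005). The vectors $v_i$ are the rows of the influence matrix of Anari, Liu, and Oveis Gharan (2020), with unit diagonal. Eldan and Shamir (2020) derive a lower bound on entropy from upper bounds on correlations, and our case $\epsilon=0$ is a counterpart in the opposite direction. The main new step is Lemma 5.2.

Throughout this section $\mathcal A$ is nonempty and satisfies the hypothesis, $\epsilon\le1/50$, and $N=N_\epsilon$. All implied constants are absolute.

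### 5.1 A MAXIMUM PRINCIPLE

Let $X$ have law $\mu$ on $\mathcal A$, with mean $m$, covariance matrix $C$, and entropy $H(\mu)$. Put $q_i=1-m_i^2$, and call $i$ *live* if $q_i>0$. For live $i$ define
$$v_i=\tfrac12\bigl(\mathbf E[X\mid X_i=1]-\mathbf E[X\mid X_i=-1]\bigr)\in P_i(\mathcal A),$$
$$s_i=N(v_i)-b\ge0,\qquad t_i=\sum_jf(v_{ij})\ge0.$$
For other $i$, let $v_i$ be any vector of norm $\sqrt b$ and put $s_i=t_i=0$. With $e_i=s_i+\epsilon t_i$, we have in all cases
$$C_{ij}=q_iv_{ij},\qquad \|v_i\|^2=b+s_i-\epsilon t_i,\qquad \bigl(\|v_i\|-\sqrt b\bigr)^2\le\bigl|\|v_i\|^2-b\bigr|\le e_i.\tag{2}$$
Set
$$S=\sum_iq_is_i,\qquad T=\sum_iq_it_i,\qquad E=\sum_iq_ie_i=S+\epsilon T.$$

For $|t|<1/2$, the law $\mu_{k,t}(u)=\mu(u)(1+t(u_k-m_k))$ has the same support as $\mu$, and its $i$th mean is $m_i+tC_{ik}$. For a function $\Phi$ of the law, define
$$\Delta\Phi(\mu)=\sum_k\frac{d^2}{dt^2}\Phi(\mu_{k,t})\Big|_{t=0}.$$
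Let $h(x)$ be the entropy of a random sign with mean $x$. Then $h''(x)=-1/(1-x^2)$ and $h(x)\le\log2-x^2/2$. Differentiation gives $\Delta H=-\sum_iq_i$ and $\Delta h(m_i)=-q_i\|v_i\|^2$. Hence
$$\Delta\Bigl[\lambda H-\sum_ih(m_i)\Bigr]=(b-\lambda)\sum_iq_i+S-\epsilon T.\tag{3}$$
The next lemma compensates for the negative term.

**Lemma 5.2** *There are an absolute constant $K$ and a continuous function $G$ on $[-1,1]^n$, depending on $\mathcal A$, $b$ and $\epsilon$, with these properties. It is smooth in the relative interior of each face, it vanishes on $\mathbb B^n$, and for every law on $\mathcal A$,*
$$G(m)\ge-K\|m\|^2,\qquad \Delta G(m)\ge T-KE.$$

PROOF OF THEOREM 5.1: Let $\epsilon_0=\min\{1/50,1/(4K)\}$. Fix $0<\lambda<b$ and put
$$\Phi(\mu)=\lambda H(\mu)-\sum_ih(m_i)+2\epsilon G(m).$$
By (3) and the lemma,
$$\Delta\Phi\ge(b-\lambda)\sum_iq_i+(1-2K\epsilon)E,$$
which is positive unless $\mu$ is a point mass. The continuous function $\Phi$ has a maximiser, and there $\Delta\Phi\le0$. So the maximiser is a point mass, and $\max\Phi=0$. For the uniform law this gives
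$$\lambda\log|\mathcal A|\le\sum_i\bigl(h(m_i)+2\epsilon Km_i^2\bigr)\le n\log2.$$
Let $\lambda\uparrow b$. ∎

### 5.2 PROOF OF LEMMA 5.2

The idea is that two imperfectly correlated coordinates cannot keep their variances in step, and $G$ registers the discrepancy. We use throughout that the Hessian of $N$ has all its eigenvalues in $[1,3]$ on $[-2,2]^n$.

*Step 1: reference vectors.* If $P_i(\mathcal A)$ is nonempty and the minimum of $N$ on it is at most $2b$, let $\omega_i$ be the minimiser. Otherwise let $\omega_i=0$. Put $\bar t_i=\sum_jf(\omega_{ij})$. These quantities do not depend on $\mu$, and
$$\bar t_i\le\|\omega_i\|^2\le2b.$$
For live $i$,
$$\|v_i-\omega_i\|^2\le2s_i,\qquad 0\le N(v_i)-N(\omega_i)\le2s_i.\tag{4}$$
In the first case this follows from strong convexity and $N(\omega_i)\ge b$. In the second, $N(v_i)>2b$, so $\|v_i\|^2\le N(v_i)\le2s_i$.

Let $f_1(x)=2x^2-x^4$. On $[-1,1]$ we have $(f_1')^2\le16f$ and $|f_1''|\le8$. Taylor's formula therefore gives
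$$|f_1(x)-f_1(y)|\le\tfrac14f(y)+20(x-y)^2.$$
Since $(1-\epsilon)\sum_jf(v_j)=\sum_jf_1(v_j)-N(v)$, it follows from (4) that $(1-\epsilon)|t_i-\bar t_i|\le\bar t_i/4+42s_i$. Thus, for live $i$,
$$t_i\le2\bar t_i+O(s_i),\qquad \bar t_i\le2t_i+O(s_i).\tag{5}$$

*Step 2: close influence vectors force strong correlation.* Put $\hat v_i=v_i/\|v_i\|$ and $p_i=m_i\hat v_i$. We claim that for live $i$ and $j$,
$$q_im_i^2(1-v_{ij}^2)=O\bigl(\|p_i-p_j\|^2+e_i/b+e_j/b\bigr).\tag{6}$$
Both sides are unchanged by reflecting coordinates of the cube, so assume $m_i,m_j\ge0$.

Let $\tau=q_i/4$, which is at most each of $\mathbf P\{X_i=\pm1\}$. Consider the signed measure
$$\nu(u)=\mu(u)\Bigl[\frac{u_j}{\mathbf P\{X_j=u_j\}}-\frac{\tau u_i}{\mathbf P\{X_i=u_i\}}\Bigr].$$
It has total mass zero and satisfies $u_j\nu(u)\ge0$ and $\sum_uu\,\nu(u)=2(v_j-\tau v_i)$. Its positive and negative parts therefore each have mass $1-\tau v_{ij}$, and
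$$\frac{v_j-\tau v_i}{1-\tau v_{ij}}\in P_j(\mathcal A).$$

The vector $z=(v_j-\tau v_i)/(1-\tau)$ lies in $[-2,2]^n$, and is a multiple of this point by a factor at least one. Convexity and $N(0)=0$ give $(1-\tau)N(z)\ge(1-\tau v_{ij})b$. As $v_j=(1-\tau)z+\tau v_i$, the upper bound on the Hessian gives
$$(1-\tau)N(z)+\tau N(v_i)\le N(v_j)+\tfrac32\tau(1-\tau)\|z-v_i\|^2\le b+s_j+2\tau\|v_i-v_j\|^2.$$
Combining these with $N(v_i)\ge b$, we obtain
$$\tau b(1-v_{ij})\le s_j+2\tau\|v_i-v_j\|^2.$$
By (2), $\|v_i-v_j\|^2=O(b\|\hat v_i-\hat v_j\|^2+e_i+e_j)$. Also
$$m_i\|\hat v_i-\hat v_j\|\le\|p_i-p_j\|+|m_i-m_j|\le2\|p_i-p_j\|.$$
Since $q_i(1-v_{ij}^2)\le8\tau(1-v_{ij})$, this proves (6).

Now define
$$U=\sum_iq_i^3m_i^2t_i=\sum_{i,j}C_{ij}^2\,q_im_i^2(1-v_{ij}^2),\qquad V=\sum_{i,j}C_{ij}^2\|p_i-p_j\|^2.$$
The left side of (6) is at most one, so each $e/b$ on the right may be replaced by $\min\{1,e/b\}$. Moreover,
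$$\sum_jC_{ij}^2\min\{1,e_i/b\}\le q_i(b+e_i)\min\{1,e_i/b\}\le2q_ie_i.$$
Multiply (6) by $C_{ij}^2$ and sum. Since $C$ is symmetric,
$$U=O(V+E).\tag{7}$$

*Step 3: a pair term.* Regard $q_i=1-m_i^2$ as a function of $m$, and let
$$G_1(m)=\frac1b\sum_{i,j}\bigl(q_i|\omega_{ij}|-q_j|\omega_{ji}|\bigr)^2.$$
We show that
$$\Delta G_1\ge V-O(E).\tag{8}$$
Fix $i,j$ and abbreviate
$$x=q_i|\omega_{ij}|,\qquad y=q_j|\omega_{ji}|,\qquad c=|C_{ij}|,\qquad \Gamma=\|p_i-p_j\|,$$
$$d=|x-c|+|y-c|,\qquad r=(x^2e_i+y^2e_j)/b.$$
By (4) and $\|\omega_i\|^2\le2b$, the sums of $d^2$ and of $r$ over all pairs are $O(E)$. Differentiation gives
$$\Delta(x-y)^2=8\|xm_iv_i-ym_jv_j\|^2-4(x-y)\bigl(xq_i\|v_i\|^2-yq_j\|v_j\|^2\bigr).\tag{9}$$

By (2), the vector $(xm_iv_i-ym_jv_j)/\sqrt b$ lies within $d+\sqrt{2r}$ of $c(p_i-p_j)$. So the first term of (9), divided by $b$, is at least $4c^2\Gamma^2-O(d^2+r)$.

For the second term we use
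$$(x-y)xq_i\bigl(\|v_i\|^2-b\bigr)\le bd^2+x^2e_i.$$
If $\|v_i\|^2\ge b$, this holds because $(x-y)x\le x^2$. Otherwise it holds because $|x-y|\le d$ and $b-\|v_i\|^2\le\sqrt{be_i}$. The same inequality holds with $i$ and $j$ exchanged. Hence the second term of (9), with its sign and divided by $b$, is at least
$$-4(x-y)(xq_i-yq_j)-O(d^2+r).$$
Finally, $|q_i-q_j|=\bigl|\|p_i\|^2-\|p_j\|^2\bigr|\le2\Gamma$, so
$$4|x-y|\,|xq_i-yq_j|\le4d(d+2c\Gamma)\le3c^2\Gamma^2+O(d^2).$$
Thus $b^{-1}\Delta(x-y)^2\ge c^2\Gamma^2-O(d^2+r)$. Summing gives (8).

*Step 4: a single-neuron term.* Let $A=20\log2$ and
$$g(x)=\log2-h(x)-A\Bigl(\frac{x^4}{12}-\frac{x^6}{30}\Bigr).$$
Then $g(\pm1)=0$, $g(x)\ge-2x^2$, and $g''(x)=(1-x^2)^{-1}-Ax^2(1-x^2)$. Put $G_2(m)=\sum_i(\bar t_i/b)\,g(m_i)$. Using (2), (5) and $\bar t_i\le2b$, we get
$$\Delta G_2=\sum_i\frac{\bar t_i}b\|v_i\|^2\bigl(q_i-Am_i^2q_i^3\bigr)\ge\frac T2-2AU-O(E).$$

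By (7) and (8), the function $G=2G_2+K_1G_1$ satisfies $\Delta G\ge T-O(E)$ for a large absolute constant $K_1$. It vanishes on $\mathbb B^n$, has the required smoothness, and is at least $-8\|m\|^2$. ∎

## 6 FROM DOMINANCE TO SEPARATION

Dominance does not force each neuron to fail with probability of order $1/n$, because failures may be strongly correlated. We show that splitting the memories into relatively few classes overcomes this. The probabilistic tools are the standard ones of change of measure and a truncated second moment.

Let
$$I(y)=\frac{1+y}2\log\frac{1+y}{1+\theta}+\frac{1-y}2\log\frac{1-y}{1-\theta}$$
be the relative entropy of a sign with mean $y$ from one with mean $\theta$. Then $I(0)=D$, $I(\theta)=I'(\theta)=0$, and $I''(y)=1/(1-y^2)$. Put $\bar\theta=(1+\theta)/2$. For $|x|\le1$ define
$$c(r,x)=\max_\pm I\bigl(r(1\pm x)\bigr),\qquad \psi(x)=\min\bigl\{c(r,x):0\le r(1+|x|)\le\bar\theta\bigr\}.$$
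Write $\partial i=\{j\in[n]:w_{ij}\ne0\}$ if $\beta<\infty$, and $\partial i=[n]$ if $\beta=\infty$.

**Theorem 6.1** *There is $\alpha=\alpha(\rho)>0$ with the following property. Fix $0<\beta\le\infty$ and $0<\delta<1/10$, and let $n$ be large. In any network of degree at most $\beta\log n$, the states with $\operatorname{err}(u)\le\alpha$ can be partitioned into at most $\exp(n^{1-\delta/2})$ classes $\mathcal A$, each satisfying*
$$\sum_{j\in\partial i}\psi(v_j)\ge(1-3\delta)\log n\qquad\text{for all }i\text{ and all }v\in P_i(\mathcal A).\tag{10}$$

PROOF: Here implied constants may depend on $\rho,\beta,\delta$. Put $L=\log n$, $\eta=L^{-2}$, and $k=\lceil n^{1-\delta}\rceil$.

*Step 1: finitely many scales.* One of the points $r(1\pm x)$ is at distance $|r-\theta|+r|x|\ge\theta|x|$ from $\theta$. Consequently $\psi(x)\ge\theta^2x^2/2$ for all $x$, and
$$\psi(x)\sim c(\theta,x)\sim\gamma x^2/2\qquad(x\to0).$$
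Choose $\eta_0>0$ so that $\theta(1+\eta_0)\le\bar\theta$ and $c(\theta,x)\le(1+\delta)\psi(x)$ for $|x|\le\eta_0$. For these $x$ put $r(x)=\theta$.

For other $x$, obtain $r(x)$ by rounding a minimising $r$ down to a fixed fine grid. There $\psi$ is bounded away from zero, and $c$ is uniformly continuous. So we get a function $r(\cdot)$ with finitely many values such that
$$r(x)(1+|x|)\le\bar\theta,\qquad c(r(x),x)\le(1+\delta)\psi(x).\tag{11}$$

*Step 2: splitting a set.* An *attack* on $\mathcal A$ is a pair $(i,v)$, where $v$ is a point of $P_i(\mathcal A)$ with its coordinates outside $\partial i$ set to zero, and
$$\sum_j\psi(v_j)<(1-3\delta)L.$$
In particular $\|v\|^2=O(L)$. Put $r_j=r(v_j)$. To each $u\in\mathcal A$ the attack assigns the point $y$ with coordinates
$$y_j=r_j(u_j-u_iv_j).\tag{12}$$
It *hits* $u$ if $F_i(y)\ne u_i$.

The set $\mathcal A_0$ of states hit by no attack satisfies (10). Suppose not. Then some attack arises from $(\bar u-\bar u')/2$, where $\bar u$ and $\bar u'$ are convex combinations of states of $\mathcal A_0$ with $i$th coordinate $1$ and $-1$ respectively. The corresponding two averages of the points (12) both have coordinates $r_j(\bar u_j+\bar u_j')/2$ for $j\in\partial i$, so $F_i$ agrees on them. But they lie in the convex sets $\{F_i=1\}$ and $\{F_i=-1\}$ respectively, a contradiction.

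For each remaining state choose an attack that hits it. Group these states by the data $(i,r_1,\dots,r_n)$. Only $O(L)$ of the $r_j$ differ from $\theta$, so there are $\exp(O(L^2))$ groups.

Within a group, take the chosen attack $(i,v)$ that maximises $\sum_jw_{ij}r_jv_j$. By (12), it hits every state of the group. Subdivide the group according to the values of
$$\lfloor\langle v,u\rangle/\eta\rfloor\qquad\text{and}\qquad u_j\ \text{ for all } j \text{ with }|v_j|>\eta.$$
There are $O(L^5)$ such $j$. Thus $\mathcal A\setminus\mathcal A_0$ is divided into $\exp(O(L^5))$ *children*, each with one attack that hits all its members.

Start with the set of all states having $\operatorname{err}(u)\le\alpha$, and repeat this operation on every child. If there is no nonempty set at depth $k$, the sets $\mathcal A_0$ form a partition into $\exp(O(kL^5))\le\exp(n^{1-\delta/2})$ classes, as required.

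*Step 3: attacks along a branch are nearly orthogonal.* Suppose $u$ survives to depth $k$. It is hit by the attacks $(i^a,v^a)$, $a\in[k]$, along its branch. Let $y^a$ be the corresponding points (12), and put $z^a=y^a-\theta u$.

Let $a<a'$. By the subdivision, $v^{a'}_j=0$, and hence $z^{a'}_j=0$, whenever $|v^a_j|>\eta$. Also
$$|\langle v^a,v^{a'}\rangle|=O(\eta L).$$
For $\beta=\infty$ this holds because $\langle v^a,\cdot\rangle$ varies by less than $\eta$ on the set from which $v^{a'}$ is formed. For $\beta<\infty$ the sum has at most $\beta L$ nonzero terms, each of size at most $\eta$.

For any attack, $z_j=-\theta u_iv_j$ except at the $O(L)$ indices with $|v_j|>\eta_0$. Only indices with $|v^a_j|\le\eta\le\eta_0$ contribute to $\langle z^a,z^{a'}\rangle$, and each exceptional index of $a'$ changes the sum by $O(\eta)$. Therefore
$$|\langle z^a,z^{a'}\rangle|=O(\eta L)=o(1).\tag{13}$$

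*Step 4: such attacks force failure.* Let $Q_0$ be the law of $\hat u$. Let $Q_a$ be the product law on $\mathbb B^n$ with mean $y^a$, and put $\Lambda_a=dQ_a/dQ_0$. By (13), for $a\ne a'$,
$$\mathbf E_0\Lambda_a\Lambda_{a'}=\prod_j\Bigl(1+\frac{z^a_jz^{a'}_j}{1-\theta^2}\Bigr)\le\exp\frac{\langle z^a,z^{a'}\rangle}{1-\theta^2}\le2.$$

By (11), the mean of $\log\Lambda_a$ under $Q_a$ is $\sum_jI(u_jy^a_j)\le(1-2\delta)L$. All coordinate means lie in $[-\bar\theta,\bar\theta]$, so its variance is $O(\|z^a\|^2)$. This is $O(L)$, because $I(y)\ge(y-\theta)^2/2$. Chebyshev's inequality gives $Q_a\{\Lambda_a>k\}=o(1)$.

Now let $Y$ have law $Q_a$, and put $Z=\langle w_{i^a},Y-y^a\rangle$. Independence and $|y^a_j|\le\bar\theta$ give $\mathbf EZ^4\le B(\mathbf EZ^2)^2$, where $B=3+4/(1-\bar\theta^2)$. Hölder's inequality gives $(\mathbf E|Z|)^2\ge\mathbf EZ^2/B$. Since $\mathbf EZ=0$, Cauchy–Schwarz shows that each of $\{Z\ge0\}$ and $\{Z\le0\}$ has probability at least $1/(4B)$. The attack hits $u$, so on one of these events neuron $i^a$ errs. Hence $Q_a\{F\ne u\}\ge1/(4B)$.

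Finally, put
$$W=\frac1k\sum_{a=1}^k\Lambda_a\mathbf 1\{F\ne u,\ \Lambda_a\le k\}.$$
For large $n$ we have $\mathbf E_0W\ge1/(8B)$ and $\mathbf E_0W^2\le3$. Therefore
$$\operatorname{err}(u)\ge Q_0\{W>0\}\ge\frac1{192B^2}.$$
With $\alpha=1/(200B^2)$, no state survives to depth $k$. ∎

## 7 PROOFS OF THE CAPACITY THEOREMS

The number of classes in Theorem 6.1 is $2^{o(n/\log n)}$. For upper bounds it is therefore enough to bound the size of one class.

### 7.1 HIGH NOISE

**Lemma 7.1** *For all sufficiently small $\theta>0$ and all $|x|\le1$,*
$$\psi(x)\le D\bigl(x^2+\epsilon_0f(x)\bigr).$$

PROOF: Put $k_\theta(s)=I(\theta s)/D$. Then $k_\theta(0)=1$, $k_\theta(1)=k_\theta'(1)=0$, and
$$k_\theta''(s)=\frac{\theta^2/D}{1-\theta^2s^2}.$$
For $|s|\le3$ this family extends smoothly to $\theta=0$, with $k_0(s)=(s-1)^2$.

Consider the equation
$$\int_{-1}^1k_\theta'(a+axs)\,ds=0$$
in the unknown $a$. At $\theta=0$ it reads $4(a-1)=0$. By the implicit function theorem and compactness, for small $\theta$ and all $|x|\le1$ it has a unique solution $a=a(x,\theta)$ near $1$. This solution is smooth, is even in $x$, and equals $1$ if $x=0$ or $\theta=0$. The equation implies
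$$k_\theta(a(1+x))=k_\theta(a(1-x)).$$

Hence $\chi_\theta(x)=k_\theta(a(1-x))-x^2$ is even, and vanishes at $0$ and $\pm1$. The interpolation remainder formula with nodes $-1,0,0,1$ gives
$$|\chi_\theta(x)|\le\tfrac1{24}\,f(x)\max_{[-1,1]}|\chi_\theta^{(4)}|.$$
The maximum tends to zero with $\theta$, because $\chi_0=0$. For small $\theta$ the value $r=\theta a$ is allowed in the definition of $\psi$, and $c(r,x)=D(x^2+\chi_\theta(x))$. ∎

PROOF OF THEOREM 3.1: Apply Theorem 6.1 with $\beta=\infty$. By Lemma 7.1, each class satisfies the hypothesis of Theorem 5.1 with $\epsilon=\epsilon_0$ and $b=(1-3\delta)(\log n)/D$. So $R(\rho,\infty)\le D/(1-3\delta)$. Let $\delta\to0$ and use (1). ∎

### 7.2 UPPER BOUNDS IN THEOREM 4.1

Let $\varphi(x)=x\log(1+\gamma x)$. The choice $r=\theta/(1+|x|)$ gives $\psi(x)\le I(\theta-z)$, where $z=2\theta|x|/(1+|x|)\le\theta$. Thus $\psi\le D$. By convexity of $I$, also
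$$\psi(x)\le z\,|I'(\theta-z)|\le\frac z2\log\Bigl(1+\frac{4z}{1-\theta^2}\Bigr)\le\theta|x|\log\Bigl(1+\frac{8\gamma|x|}\theta\Bigr)\le8\varphi(|x|).\tag{14}$$

If $\beta<1/D$, choose $\delta$ with $\beta D<1-3\delta$. Then (10) forces every $P_i(\mathcal A)$ to be empty, so each class has at most one element. This proves (a).

If $\beta=\infty$, use $\psi(x)\le8\gamma x^2$. Theorem 5.1 with $\epsilon=0$ gives $R(\rho,\infty)\le8\gamma$.

For finite $\beta$, put $y=\sqrt{\gamma/\beta}$, $\ell=\log(1+y)$, and $x_0=1/(\beta\ell)$. Then $R_*=\beta\ell^2$. Since $\gamma x_0=y^2/\ell$ lies between $y$ and $y(1+y)$,
$$\ell\le\log(1+\gamma x_0)\le2\ell.\tag{15}$$
Let $x_1=x_0/32$. The function $\varphi(x)$ increases and $\varphi(x)/x^2$ decreases, so (14) and (15) give
$$\psi(x)\le8\varphi(x_1)\Bigl(1+\frac{x^2}{x_1^2}\Bigr)\le\frac1{2\beta}\Bigl(1+\frac{x^2}{x_1^2}\Bigr).$$
As $|\partial i|\le\beta\log n$, condition (10) yields $\|v\|^2\ge(1-6\delta)\beta x_1^2\log n$. Theorem 5.1 then gives $R(\rho,\beta)\le1024R_*$. ∎

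### 7.3 LOWER BOUNDS IN THEOREM 4.1

We replace each majority block by an enlarged copy of a small spin glass. Random couplings have long been known to produce exponentially many fixed points on average (Tanaka and Edwards, 1980). Fixed points with a positive margin are studied by Dandi, Gamarnik, and Zdeborová (2023). The next lemma is a version of these known phenomena, proved in the form we need.

**Lemma 7.2** *There are absolute constants $c>0$ and $M_0\ge1$ such that for every $M\ge M_0$, some symmetric $M\times M$ matrix $J$ has at least $2^{cM}$ vectors $x\in\mathbb B^M$ with*
$$x_i(Jx)_i\ge c\sqrt M\max_j|J_{ij}|>0\qquad\text{for all }i.$$

PROOF: Let $t$ be a large absolute constant. Put $k=\lfloor M/t\rfloor$, $p=e^{-t/64}$, and $\kappa=p/\sqrt t$. Take an $(M-k)\times k$ matrix $A$ of independent fair signs, and let
$$J^0=\begin{pmatrix}0&A^{\mathsf T}\\A&0\end{pmatrix}.$$
To $a\in\mathbb B^k$ associate $x=(a,\operatorname{sgn}Aa)$. Call $i$ *weak* for $x$ if $x_i(J^0x)_i<\kappa\sqrt M$. Write $S_k$ for a sum of $k$ independent fair signs.

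For $i>k$, the quantity $x_i(J^0x)_i$ is distributed as $|S_k|$. By the central limit theorem, $i$ is weak with probability at most $p$ when $M$ is large.

For $i\le k$, it is a sum of $M-k$ independent signs. By symmetry each has mean $\mathbf E|S_k|/k$, which is at least $1/\sqrt{2k}$ for large $k$. The sum has mean at least $\sqrt{Mt/8}\ge2\kappa\sqrt M$, so Hoeffding's inequality again bounds the probability of weakness by $p$.

Hence, for some $A$, at least half of the $2^k$ vectors $x$ have at most $2pM$ weak indices. For each of these, choose a set $B$ of size $\lfloor2pM\rfloor$ containing its weak indices. The number of possible pairs $(B,x|_B)$ is at most $(e/p)^{2pM}$, which is at most $2^{M/(2t)}$ when $t$ is large. So at least $2^{k-1-M/(2t)}$ vectors share one pair.

For that pair, obtain $J$ by replacing $J^0_{ij}$ with $Mx_ix_j$ for all $i,j\in B$. Rows outside $B$ are unchanged, and have largest absolute entry $1$. A row in $B$ has largest absolute entry $M$, and
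$$x_i(Jx)_i\ge M(|B|-1)\ge M\kappa\sqrt M$$
for large $M$. Take $c=\min\{\kappa,1/(4t)\}$. ∎

Let $1/D<\beta<\infty$. With $\ell$ and $x_0$ as in Section 7.2, put $M=\lfloor(c\beta\ell/9)^2\rfloor$.

In two cases the bound (1) already suffices. If $\theta<1/2$, then $R_*\le\gamma=O(D)$. If $M<M_0$, then $\beta\ell=O(1)$, so $R_*=O(1/\beta)=O(D)$. The constants here are absolute.

Otherwise take $J$ from Lemma 7.2, and divide the neurons into blocks of size $d=M\lfloor\beta(\log n)/M\rfloor$. Each block contains $d/M$ copies of every index in $[M]$. A copy of $i$ and a copy of $j$ in the same block are joined with weight $J_{ij}$. A memory assigns to each block any one of the vectors of the lemma, repeated over the copies. There are at least $2^{cMn/d}$ memories.

Fix a memory and a neuron. Multiply the neuron's input by its correct sign, and divide by its largest absolute weight. The result is $\sum_{l=1}^da_l\xi_l$, where the $\xi_l$ are independent signs of mean $\theta$, and
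$$|a_l|\le1,\qquad \sum_la_l\ge\sigma d,\qquad \sigma=c/\sqrt M\ge9x_0.$$

We use the following consequence of Bennett's (1962) inequality. A sum of independent centred variables, each bounded in absolute value by $2$ and with total variance at most $V$, is at least $s>0$ with probability at most $\exp(-\frac s4\log(1+2s/V))$.

Apply this to $\sum_la_l(\theta-\xi_l)$ with $s=\theta\sigma d$ and $V=(1-\theta^2)d$. Since $\theta\ge1/2$, and $\varphi(\sigma)\ge9/\beta$ by (15), the neuron errs with probability at most
$$e^{-d\varphi(\sigma)/8}\le n^{-9/8+o(1)}.$$
A union bound over the neurons shows that the memories dominate. Therefore
$$R(\rho,\beta)\ge\frac{cM}\beta\ge\frac{c^3}{162}R_*(\rho,\beta).$$
Letting $\beta\to\infty$ gives the unrestricted case. ∎

## Footnotes

[1] To handle divisibility, here and in Section 7.3, set aside between $\log^3n$ and $2\log^3n$ neurons so that the rest divide evenly. Split those set aside into majority blocks of sizes $b$ and $b+1$, where $b=\lceil(\log n)/D\rceil$. This preserves dominance, the degree bound and the exponent.
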